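\documentclass[11pt,a4paper]{amsart}
\usepackage{geometry,amsmath,amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathscr A}
\newcommand{\C}{\mathcal C}
\newcommand{\Hm}{\mathcal H}
\newcommand{\Lop}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Saddle points of free interface problems]{Four is the critical dimension for saddle points of free interface problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider two-phase optimal design problems with a perimeter penalization, governed by an operator of gradient form in $\R^N$, and those of their solutions which have no duality gap. We call these solutions saddle points. For every operator, every pair of materials and every bounded load, the interface of a saddle point is a $C^{1,1/4}$-hypersurface outside a closed $\Hm^{N-3}$-null set. It has no interior singular points if $N\le3$.

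The restriction $N\le 3$ is sharp. For the Hessian of vector-valued maps on $\R^4$ we construct saddle points, which are unique optimal designs, whose interface is a cone over a torus. The two materials are anisotropic, and their contrast can be taken arbitrarily close to one. One example has well-ordered materials, no load and non-zero boundary values. Another has non-ordered materials, a bounded load and zero boundary values, and it also violates the energy bound of order $r^{N-1}$.
\end{abstract}

\maketitle

\section{Introduction}

A cost on the area of the interface prevents an optimal mixture of two materials from degenerating into a composite. Since the work of Ambrosio and Buttazzo \cite{AB} and of Lin \cite{Lin}, it is known that for conductors this cost also makes the interface smooth at almost all of its points. Arroyo-Rabasa \cite{AR} obtained such a result for compliance problems in a class of operators that contains gradients, symmetrized gradients and higher gradients. Area-minimizing boundaries, by comparison, have no singular points at all below dimension eight. It is natural to ask how much of this survives the coupling with the state equation.

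The problem in \cite{AR} is of inf-sup type. Its most favorable case is the one in which the infimum and the supremum can be exchanged, for then the design solves a prescribed mean curvature problem. We determine the first dimension in which singularities occur in this case. It is four, and it remains four however small the contrast between the materials is required to be.

\subsection{Statement of the problem}
Let $\Omega\subset\R^N$, $N\ge2$, be a bounded Lipschitz domain and let $f\in L^\infty(\Omega;\R^d)$. Let $\A$ be an operator of gradient form of order $k$ in the sense of \cite[Definition 2.1]{AR}, acting on $\R^d$-valued maps. The main example for us is $\A=\nabla^k$. The materials are two symmetric, positive definite tensors $\sigma_1,\sigma_2$, and a design $A\subset\R^N$ carries the tensor $\sigma_A=\one_A\sigma_1+(1-\one_A)\sigma_2$. Set
\[
I(u,A):=\int_\Omega 2f\cdot u-\sigma_A\A u\cdot\A u\,dx+\Per(A;\overline\Omega).
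\]
Fix $w_0\in W^{k,2}(\Omega;\R^d)$ and a set $A_0$ of locally finite perimeter. A map $u$ is admissible if $u-w_0\in W^{k,2}_0(\Omega;\R^d)$, and a set $A$ of locally finite perimeter is admissible if it agrees with $A_0$ outside $\Omega$. The problem is
\begin{equation}\label{P}
\inf_{A\text{ admissible}}\ \sup_{u\text{ admissible}}\ I(u,A).\tag{P}
\end{equation}
For $w_0=0$ this is the problem of \cite{AR}: minimize compliance plus perimeter.

\begin{definition}[saddle points]\label{def}
An admissible pair $(w,A)$ is a \emph{saddle point} of \eqref{P} if
\[
I(u,A)\le I(w,A)\le I(w,E)\qquad\text{for all admissible $u$ and $E$}.
\]
\end{definition}

Every saddle point solves \eqref{P}. In \cite{AR} the term is used for all solutions of \eqref{P}; we use it only in the narrower sense above.

\subsection{Main results and background of the problem}
Two regularity theorems are proved in \cite{AR}. The first, \cite[Theorem 1.2]{AR}, is the upper bound
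\begin{equation}\label{upper}
\int_{B_r(x)}\sigma_A\A w\cdot\A w+\Per(A;B_r(x))\le\Lambda_K\,r^{N-1}
\end{equation}
for $x\in K\Subset\Omega$ and $r$ small. The second, \cite[Theorem 1.5]{AR}, says that the interface is regular outside an $\Hm^{N-1}$-null set. Both require a hypothesis (Reg) on a relaxed double-well problem, which holds when the materials are well-ordered. For saddle points this hypothesis is not needed for partial regularity, and one gains two dimensions.

\begin{theorem}[regularity of saddle points]\label{thm:reg}
Let $(w,A)$ be a saddle point of \eqref{P}. Then $w\in W^{k+1,2}_{\rm loc}(\Omega;\R^d)$, and $\partial A\cap\Omega$ is a $C^{1,1/4}$-hypersurface outside a relatively closed set $\Sigma\subset\Omega$ such that
\[
\Sigma=\emptyset\quad\text{if }N\le3,\qquad\qquad\Hm^{N-3}(\Sigma)=0\quad\text{if }N\ge4 .
\]
If $N\le3$, the upper bound \eqref{upper} holds.
\end{theorem}

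Our main results show that both statements about $N\le3$ fail in dimension four. Write points of $\R^N$ as $(x,y,x')\in\R^2\times\R^2\times\R^{N-4}$.

\begin{theorem}[a singular optimal design]\label{thm:cone}
Let $N\ge4$, $d=2$, $\A=\nabla^2$ and $\gamma>0$. There are positive definite tensors with
\[
\sigma_2\le\sigma_1\le(1+\gamma)\sigma_2
\]
and a $\frac32$-homogeneous map $w\in W^{2,2}_{\rm loc}(\R^N;\R^2)$ with the following property. Let
\[
A=\{(x,y,x'):4|y|<|x|\}.
\]
In every bounded Lipschitz domain, $(w,A)$ is a saddle point and the only solution of \eqref{P} for the data $f=0$, $w_0=w$, $A_0=A$.
\end{theorem}

The singular set of this interface is a subspace of dimension $N-4$. The materials are well-ordered, so (Reg) holds. The next example has zero boundary values, exactly as in \cite{AR}.

\begin{theorem}[failure of the upper bound]\label{thm:upper}
Let $N=4$, $d=8$, $\A=\nabla^2$, $\Omega=B_1$, $w_0=0$ and $A_0=\{|y|<|x|\}$. For every $\gamma>0$ and $\lambda\in(0,\frac12]$ there are positive definite tensors with
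\[
(1+\gamma)^{-1}\sigma_2\le\sigma_1\le(1+\gamma)\sigma_2
\]
and a load $f\in L^\infty(B_1;\R^8)$, vanishing near the origin, for which \eqref{P} has exactly one solution $(w,A)$. It is a saddle point, $A=A_0$, and for some $c>0$ and all small $r$
\[
\int_{B_r}|\nabla^2w|^2=c\,r^{2+2\lambda}.
\]
\end{theorem}

For $\lambda<\frac12$ this contradicts \eqref{upper}. Hence (Reg) cannot be dropped from \cite[Theorem 1.2]{AR}, even for saddle points at small contrast. Letting $\lambda\to0$, we also see that the space $W^{k+1,2}_{\rm loc}$ in Theorem \ref{thm:reg} cannot be replaced by $W^{k+1,q}_{\rm loc}$ with a fixed $q>2$.

\begin{remark}[contrast]
In both examples the tensors become more anisotropic as $\gamma\to0$. The anisotropy can be moved into the operator, because $\sigma_2^{1/2}\nabla^2$ is again of gradient form. Both materials are then as close to the identity as we please. Thus no smallness condition on the contrast that is independent of the operator can exclude singularities in dimension four.
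\end{remark}

\begin{remark}[scope]
Being a saddle point is a strong condition: by Theorem \ref{thm:reg} it forbids any jump of $\A w$ across the interface. That theorem says nothing about solutions of \eqref{P} with a duality gap. The examples, on the other hand, restrict what can be proved for solutions of either kind. We do not know whether the singular set of a saddle point can have dimension larger than $N-4$.
\end{remark}

Let us compare with earlier work, most of which concerns the related problem of minimizing Dirichlet energy plus perimeter for two isotropic conductors. There, partial regularity is due to Lin \cite{Lin} and to Kohn and Lin \cite{KL}. De Philippis and Figalli \cite{DF} and Fusco and Julin \cite{FJ} bounded the dimension of the singular set by a number smaller than $N-1$. At small contrast, a decay estimate of Esposito and Fusco \cite{EF} (see \cite[Proposition 3.2]{FJ}) excludes singularities below dimension eight. In the opposite direction, the Simons cone \cite{BDG} with zero state is singular and optimal for $N\ge8$. In $\R^3$ there are the Taylor cones discussed in \cite{FJ}, which are obtained as critical points and need a contrast above roughly $17.59$. These works contain no singular minimizer below dimension eight.

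Several ideas below have precedents. The $W^{k+1,2}$ estimate is a counterpart, with surface energy, of the stress regularity of Carstensen and M\"uller \cite{CM}. Its proof uses opposite domain variations, as is done for perimeters in \cite{CSV}. The step from that estimate to partial regularity follows the scheme of \cite{Lin,FJ}. Homogeneous singular minimizers of uniformly convex vectorial integrals were constructed by \v Sver\'ak and Yan \cite{SY}, and we prove optimality by a sub-calibration in the manner of \cite{DP}.

The new ingredient in the examples is the following. The energies of the two materials differ by a multiple of $|\Box u|^2$, where $\Box=\Delta_x-\Delta_y$, and the interface is a characteristic cone of $\Box$. This removes the jump of the Hessian. When the state equation is close to $\Box^2u=0$, a thin layer forms along the cone, and a small contrast is then enough to sustain a singular state.

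The paper is organized as follows. Section \ref{sec:prel} contains preliminaries, and Section \ref{sec:reg} the proof of Theorem \ref{thm:reg}. The singular state is constructed in Section \ref{sec:state}, which does not depend on Section \ref{sec:reg}. Theorems \ref{thm:cone} and \ref{thm:upper} are proved in Sections \ref{sec:cone} and \ref{sec:upper}.

\section{Notation and preliminaries}\label{sec:prel}

Sets are identified up to null sets, and $\partial A$ denotes the support of $\nabla\one_A$. The letter $c$ denotes positive constants that may change from line to line.

\subsection{Operators of gradient form}
We use only that the symbol of $\A$ satisfies $|\mathbb A(\xi)z|\ge c|\xi|^k|z|$. By Plancherel's theorem, for every ball $B$,
\begin{equation}\label{garding}
\|u\|_{W^{k,2}(B)}\le c\,\|\A u\|_{L^2(B)}\qquad\text{for }u\in W^{k,2}_0(B;\R^d).
\end{equation}
Given $w$, we write
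\[
H:=(\sigma_1-\sigma_2)\A w\cdot\A w .
\]
The first inequality in Definition \ref{def} is equivalent to the state equation $\A^*(\sigma_A\A w)=f$. The second says that
\begin{equation}\label{pmc}
A\quad\text{minimizes}\quad E\mapsto\Per(E;\overline\Omega)-\int_{E\cap\Omega}H\quad\text{among admissible sets}.
\end{equation}

\subsection{Sets of finite perimeter}\label{sec:gmt}
We measure the flatness of a set $E$ by
\[
\beta_E(x,r):=\inf_\Pi\ r^{-N}|(E\triangle\Pi)\cap B_r(x)|,
\]
where $\Pi$ ranges over all half-spaces, including those that miss or contain the ball. We need three classical facts; see \cite{Maggi,Tam}.
\begin{enumerate}
\item[(a)] Suppose that $\Per(E_j;B)\le\Per(E';B)+\eta_j$ whenever $E'\triangle E_j\Subset B$, where $\eta_j\to0$. Then a subsequence of $E_j$ converges in $L^1(B)$ to a perimeter minimizer in the ball $B$.
\item[(b)] (Tamanini) Suppose that, locally in an open set, $\Per(E;B_r(x))\le\Per(E';B_r(x))+cr^{N-1/2}$ whenever $E'\triangle E\Subset B_r(x)$. Then $\partial E$ is there a $C^{1,1/4}$-hypersurface outside a closed set of dimension at most $N-8$, which is empty if $N\le7$.
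\item[(c)] (De Giorgi) There are $\beta_*(N),c_*(N)>0$ such that a perimeter minimizer $E$ in $B_1$ with $\beta_E(0,1)\le\beta_*$ satisfies $\beta_E(0,\vartheta)\le c_*\vartheta\,\beta_E(0,1)$ for $\vartheta\le\frac18$.
\end{enumerate}
In (c), either $\partial E$ misses $B_{1/8}$, or it is a minimal graph whose second derivatives are bounded by its $L^1$ norm.

\begin{lemma}[sub-calibration]\label{lem:cal}
Let $(w,A)$ be admissible, with $\A^*(\sigma_A\A w)=f$. Let $X:\R^N\to\R^N$ be locally Lipschitz outside a subspace of codimension at least two, with $|X|\le1$ and $\dv X\in L^1_{\rm loc}(\R^N)$. Assume that $X$ is the outer unit normal of $A$ at $\Hm^{N-1}$-almost every point of $\partial^*A$, and that
\[
\dv X<H\ \text{ a.e. in }A\cap\Omega,\qquad\dv X>H\ \text{ a.e. in }\Omega\setminus A .
\]
Then $(w,A)$ is a saddle point and the only solution of \eqref{P}.
\end{lemma}

\begin{proof}
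Let $E\ne A$ be admissible. Since $X$ is bounded, the exceptional subspace does not contribute to the divergence theorem. Hence
\[
\Per(E;\overline\Omega)-\Per(A;\overline\Omega)\ge\int_\Omega(\one_E-\one_A)\dv X>\int_\Omega(\one_E-\one_A)H .
\]
Therefore $\sup_uI(u,E)\ge I(w,E)>I(w,A)=\sup_uI(u,A)$. The last supremum is attained only at $w$, by strict concavity.
\end{proof}

\section{Regularity of saddle points: proof of Theorem \ref{thm:reg}}\label{sec:reg}

Throughout this section $(w,A)$ is a saddle point.

\begin{proposition}[one more derivative]\label{prop:sob}
$w\in W^{k+1,2}_{\rm loc}(\Omega;\R^d)$.
\end{proposition}

\begin{proof}
Fix a ball $B\Subset\Omega$, a function $\zeta\in C_c^\infty(B)$ and a unit vector $e$. Let $\Phi_t$ be the flow of $\zeta e$, and set $w_t=w\circ\Phi_t$ and $A_t=\Phi_t(A)$ for $|t|\le1$. Norms without subscript are those of $W^{k,2}(B)$. The state equation, \eqref{garding} and the minimality of $A$ give
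\begin{equation}\label{dq1}
c^{-1}\|w_t-w\|^2\le I(w,A)-I(w_t,A)\le I(w,A_t)-I(w_t,A).
\end{equation}

Define $\A_tu:=(\det\nabla\Phi_t)^{1/2}\,\big(\A(u\circ\Phi_{-t})\big)\circ\Phi_t$. This is a differential operator of order $k$ whose coefficients are smooth in $(t,x)$, and $\A_0=\A$. Changing variables and expanding in $t$, we obtain
\[
\int_B\sigma_{A_t}\A w\cdot\A w=\int_B\sigma_A\A_tw_t\cdot\A_tw_t=\int_B\sigma_A\A w_t\cdot\A w_t+t\,q(w_t)+O(t^2).
\]
Here $q$ is a bounded quadratic form on $W^{k,2}(B;\R^d)$ that does not depend on $t$. Thus the right-hand side of \eqref{dq1} equals
\[
2\int_Bf\cdot(w-w_t)-t\,q(w_t)+\Per(A_t;B)-\Per(A;B)+O(t^2).
\]

We add the inequalities for $t$ and $-t$, and put $m(t)=\|w_t-w\|+\|w_{-t}-w\|$. The perimeter terms add up to $O(t^2)$, because $t\mapsto\Per(A_t;B)$ is smooth. Next, $|q(w_t)-q(w_{-t})|\le c\,m(t)$. Finally,
\[
w_t+w_{-t}-2w=(w_t-w)-(w_t-w)\circ\Phi_{-t}
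\]
has $L^2$ norm at most $c|t|\,m(t)$. Hence $m(t)^2\le c\,(t^2+|t|\,m(t))$, that is, $m(t)\le c|t|$. In the interior of $\{\zeta=1\}$ this bounds the difference quotients of $\nabla^kw$ in the direction $e$.
\end{proof}

\begin{lemma}[the half-space problem]\label{lem:half}
Let $\Pi$ be a half-space and let $v\in W^{k,2}(B_1;\R^d)$ solve $\A^*(\sigma_\Pi\A v)=0$. Then $\|\nabla^kv\|_{L^\infty(B_{1/2})}\le c\|v\|_{W^{k,2}(B_1)}$, with $c$ independent of $\Pi$.
\end{lemma}

\begin{proof}
Choose coordinates in which $\sigma_\Pi$ depends only on $x_N$. Call a function \emph{tame} if it lies in $L^2_{\rm loc}(B_1)$ together with its derivatives of all orders in $x_1,\dots,x_{N-1}$. By the Sobolev inequality, a tame function with tame $x_N$-derivative is locally bounded.

Tangential difference quotients and the Caccioppoli inequality, which follows from \eqref{garding}, show that $\nabla^kv$ is tame. Hence all $k$-th derivatives of $v$ other than $\partial_N^kv$ are locally bounded. Let $g=\mathbb A(e_N)^T\sigma_\Pi\A v$. The equation reads $\partial_N^kg=\sum_{j<k}\partial_N^jg_j$ with tame $g_j$. Integrating $k$ times in $x_N$, we find that locally $g$ is the sum of a tame function with tame $x_N$-derivative and a polynomial in $x_N$ of degree less than $k$. The coefficients of this polynomial are tame because $g$ is. So $g$ is locally bounded. Since $\mathbb A(e_N)^T\sigma_i\mathbb A(e_N)$ is invertible, $\partial_N^kv$ is locally bounded too. Each step comes with an estimate that is uniform in $\Pi$.
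\end{proof}

For $B_r(x)\Subset\Omega$ we set
\[
D(x,r):=r^{1-N}\int_{B_r(x)}|\nabla^kw|^2+r .
\]
By \eqref{pmc},
\begin{equation}\label{almost}
\Per(A;B_r(x))\le\Per(E;B_r(x))+c\,r^{N-1}D(x,r)\qquad\text{if }E\triangle A\Subset B_r(x).
\end{equation}

\begin{lemma}[decay]\label{lem:decay}
There are $\vartheta\in(0,\frac18)$ and $\beta_0,D_0>0$ such that, if
\begin{equation}\label{small}
\beta_A(x,r)<\beta_0\quad\text{and}\quad D(x,r)<D_0,
\end{equation}
then $D(x,\vartheta r)\le\vartheta^{1/2}D(x,r)$ and $\beta_A(x,\vartheta r)<\beta_0$.
\end{lemma}

\begin{proof}
Consider balls $B_{r_j}(x_j)$ along which $\beta_A(x_j,r_j)\to0$ and $D_j:=D(x_j,r_j)\to0$. After subtraction of polynomials of degree less than $k$, the maps
\[
v_j=D_j^{-1/2}\,r_j^{1/2-k}\,w(x_j+r_j\,\cdot)
\]
are bounded in $W^{k,2}(B_1)$ by a constant depending only on $N$ and $k$. They solve the rescaled state equation with loads bounded by $D_j^{-1/2}r_j^{k+1/2}\|f\|_\infty\le r_j^k\|f\|_\infty\to0$. Along a subsequence, the coefficients converge in measure to some $\sigma_\Pi$, and $v_j$ converges weakly to a solution $v$ of the half-space problem. Testing with $\zeta^2(v_j-v)$ and using \eqref{garding}, we see that the convergence is strong in $W^{k,2}_{\rm loc}$. Lemma \ref{lem:half} gives
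\[
\limsup_j\,D(x_j,\vartheta r_j)/D_j\le c\,\vartheta .
\]
Fix $\vartheta$ with $c\vartheta<\vartheta^{1/2}$ and $c_*\vartheta<1$. Then the first conclusion holds for all sufficiently small $\beta_0$ and $D_0$. Fix such a $\beta_0\le\beta_*$.

If the second conclusion failed for arbitrarily small $D_0$, then \eqref{almost} and fact (a) would give a perimeter minimizer $E$ in $B_1$ with $\beta_E(0,1)\le\beta_0\le\beta_E(0,\vartheta)$. This contradicts fact (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Let $G$ be the set of points $x\in\Omega$ at which \eqref{small} holds for some $r$. It is open. Iterating Lemma \ref{lem:decay}, we get $D(y,\rho)\le c\rho^{1/2}$ for small $\rho$, locally uniformly in $y\in G$. By \eqref{almost}, fact (b) applies to $A$ in $G$. It remains to estimate $\Omega\setminus G$.

\smallskip\noindent\textbf{Points where the energy concentrates.}
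Let $F=\nabla^kw$, and let $Z$ be the set of points $x$ at which $r^{3-N}\int_{B_r(x)}|\nabla F|^2$ does not tend to zero with $r$. By Proposition \ref{prop:sob}, $Z$ is empty if $N\le3$, and $\Hm^{N-3}(Z)=0$ otherwise \cite[Section 2.4.3]{EG}. Let $x\notin Z$, and let $F_r$ be the mean of $F$ on $B_r(x)$. The Poincar\'e inequality gives $\int_{B_r(x)}|F-F_r|^2=o(r^{N-1})$. Hence $|F_r-F_{r/2}|=o(r^{-1/2})$, and summation gives $|F_r|=o(r^{-1/2})$. It follows that $D(x,r)\to0$ as $r\to0$.

\smallskip\noindent\textbf{The remaining points.}
Let $x\notin Z$ and $r_j\to0$. By \eqref{almost} and fact (a), a subsequence of $(A-x)/r_j$ converges locally to a perimeter minimizer $E$ in $\R^N$. At every point outside its singular set, $E$ is as flat as we please on small balls. Hence every compact set that avoids this singular set lies in $(G-x)/r_j$ for large $j$.

If $N\le7$ we conclude that $x\in G$. If $N\ge8$, the singular set of $E$ is closed and $\Hm^{N-3}$-null, so
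\[
\Hm^{N-3}_\infty\big(B_r(x)\setminus G\big)=o(r^{N-3}).
\]
A set with zero upper $\Hm^{N-3}_\infty$-density at each of its points is $\Hm^{N-3}$-null \cite[Chapter 28]{Maggi}. Thus $\Hm^{N-3}(\Omega\setminus(G\cup Z))=0$. This proves the assertions about $\Sigma$.

\smallskip\noindent\textbf{The upper bound.}
If $N\le3$, then $F\in L^{2N}_{\rm loc}$ by the Sobolev embedding. H\"older's inequality shows that $D$ is locally bounded. Comparing $A$ with $A\cup B_{r'}(x)$ in \eqref{almost} and letting $r'\uparrow r$, we obtain \eqref{upper}.
\end{proof}

\section{A homogeneous solution of the state equation}\label{sec:state}

For $(x,y)\in\R^2\times\R^2$ we write
\[
s=|x|,\qquad t=|y|,\qquad z=t^2/s^2,\qquad\hat x=x/s,\qquad\hat y=y/t,\qquad\C=\{t<s\}.
\]
For an array $P=(P_{ij})$ with vector entries, and for $\varepsilon,\delta>0$, define the positive definite forms
\begin{equation}\label{forms}
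\begin{aligned}
Q_1(P)&=(1+\delta)\,|P_{11}+P_{22}-P_{33}-P_{44}|^2+\varepsilon^2|P|^2,\\
Q_2(P)&=|P_{11}+P_{22}-P_{33}-P_{44}|^2+\varepsilon^2|P|^2 .
\end{aligned}
\end{equation}
They satisfy $Q_2\le Q_1\le(1+\delta)Q_2$. If the first material occupies $\C$, the operator of the state equation is
\[
\Lop v:=\Box\big((1+\delta\one_\C)\,\Box v\big)+\varepsilon^2\Delta^2v,\qquad\Box=\Delta_x-\Delta_y .
\]
We call a function \emph{piecewise smooth} if, away from the origin, it is smooth up to $\partial\C$ from either side.

\begin{proposition}[the singular state]\label{prop:state}
Let $\lambda\in(0,\frac12]$ and $\gamma>0$. There are $\varepsilon>0$, $\delta\in(0,\gamma)$ and a piecewise smooth map $v=V(s,t)\,\hat x$ of class $C^2(\R^4\setminus\{0\};\R^2)$, homogeneous of degree $1+\lambda$, such that $\Lop v=0$ in $\mathcal D'(\R^4)$ and
\[
\Box v=s^{\lambda-1}g(z)\,\hat x,
\]
where
\begin{equation}\label{g1}
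g>1\ \text{ on }[0,1),\qquad g(1)=1,\qquad g(z)^2<1/z\ \text{ on }(1,\infty).
\end{equation}
If $\lambda=\frac12$, then in addition
\begin{equation}\label{g2}
g(z)^2>1+\tfrac{32}{15}(1-z)\quad\text{on }[0,1).
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Reduction to ordinary differential equations.}
For a function $g$ of $z$ write $[g]=s^{\lambda-1}g(z)\hat x$. A computation gives $\Delta[g]=4s^{-2}[L_+g]$ and $\Box[g]=4s^{-2}[L_-g]$, where
\[
L_\pm=z(z\pm1)\frac{d^2}{dz^2}+\big((2-\lambda)z\pm1\big)\frac d{dz}-\frac\lambda2\Big(1-\frac\lambda2\Big).
\]
We look for $v$ with $\Box v=[g]$ and $\Delta v=[h]$. This leads to the system
\begin{equation}\label{sys}
L_+g=L_-h,\qquad L_-\big((1+\delta\one_{\{z<1\}})g\big)+\varepsilon^2L_+h=0\qquad\text{in }\mathcal D'(0,\infty).
\end{equation}

Suppose that $g$ and $h$ are continuous, smooth up to $z=1$ from either side, and solve \eqref{sys} for $z\ne1$, with $g(1)=1$. Let $\mathbf d$ be the Dirac mass at $1$. Since $z(z-1)\mathbf d=0$ and $z(z-1)\mathbf d'=-\mathbf d$, the distribution $L_-h$ has no singular part, and that of $L_-(\one_{\{z<1\}}g)$ is $\mathbf d-(1-\lambda)\mathbf d=\lambda\mathbf d$. Therefore \eqref{sys} holds if and only if
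\begin{equation}\label{match}
g'(1^-)=g'(1^+)\qquad\text{and}\qquad\lambda\delta=2\varepsilon^2\big(h'(1^-)-h'(1^+)\big).
\end{equation}

\smallskip\noindent\textbf{Solutions in each phase.}
The equation $L_-\varphi=0$ is hypergeometric. With $F={}_2F_1$, it has the solutions
\[
\varphi(z)=\frac{F(-\frac\lambda2,1-\frac\lambda2;1;z)}{F(-\frac\lambda2,1-\frac\lambda2;1;1)},\qquad
\psi(z)=z^{\frac\lambda2-1}\,\frac{F(1-\frac\lambda2,1-\frac\lambda2;2;1/z)}{F(1-\frac\lambda2,1-\frac\lambda2;2;1)} .
\]
In both cases the parameters $(a,b,c)$ of $F$ satisfy $c-a-b=\lambda$. So $F$ is continuous on the closed unit disc, analytic at its points other than $1$, and positive at $1$. The connection formula \cite[15.3.6]{AS} states that near $z=1$
\[
\frac{F(a,b;c;z)}{F(a,b;c;1)}=F_0(z)+\frac{\Gamma(-\lambda)\Gamma(c-a)\Gamma(c-b)}{\Gamma(\lambda)\Gamma(a)\Gamma(b)}\,(1-z)^\lambda F_1(z),
\]
with $F_0,F_1$ analytic and equal to $1$ at $z=1$. The quotient of Gamma functions equals $\kappa$ for $\varphi$ and $-\kappa$ for $\psi$, where
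\[
\kappa=-\frac{\Gamma(-\lambda)\,\Gamma(1+\frac\lambda2)^2}{\Gamma(\lambda)\,\Gamma(1-\frac\lambda2)^2}>0 .
\]
Hence, as $z\to1$ with $|z|\le1$ and $|z|\ge1$ respectively,
\begin{equation}\label{asym}
\varphi'(z)=-\kappa\lambda(1-z)^{\lambda-1}+O(1),\qquad\psi'(z)=-\kappa\lambda(1-1/z)^{\lambda-1}+O(1).
\end{equation}

Let $\varepsilon_1=\varepsilon/\sqrt{1+\delta}$, $\varepsilon_2=\varepsilon$ and $\mu_j=(1-i\varepsilon_j)/(1+i\varepsilon_j)$, so that $|\mu_j|=1$. For small $\varepsilon$ and a real number $p$, define
\[
G_1(z)=(1+i\varepsilon_1p)\frac{\varphi(\mu_1z)}{\varphi(\mu_1)}\ \text{ on }[0,1],\qquad
G_2(z)=(1+i\varepsilon_2p)\frac{\psi(\mu_2z)}{\psi(\mu_2)}\ \text{ on }[1,\infty).
\]
The dilation $z\mapsto\mu z$ leaves $L_++L_-$ unchanged and multiplies $L_+-L_-$ by $\mu$. Thus $\mu_j(L_++L_-)G_j=(L_+-L_-)G_j$, which is the equation
\[
L_-G_j=i\varepsilon_jL_+G_j .
\]
Define real functions $g,h$ by $G_j=g+i\varepsilon_jh$. The real and imaginary parts of the last equation give \eqref{sys} for $z\ne1$. Moreover $g$ and $h$ are continuous, with $g(1)=1$ and $h(1)=p$. The fields $[g]$ and $[h]$ are smooth near the axes $\{t=0\}$ and $\{s=0\}$, away from the origin. For the second axis, note that $[G_2]$ is $t^{\lambda-2}x$ times an analytic function of $s^2/t^2$.

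\smallskip\noindent\textbf{Matching.}
Put
\[
k_1=\mu_1\frac{\varphi'(\mu_1)}{\varphi(\mu_1)},\qquad k_2=\mu_2\frac{\psi'(\mu_2)}{\psi(\mu_2)},\qquad
K=\kappa\lambda(2\varepsilon)^{\lambda-1},\qquad\omega=\frac\pi2(1-\lambda).
\]
Since $1-\mu_j=2i\varepsilon_j+O(\varepsilon^2)$, formula \eqref{asym} gives, as $(\varepsilon,\delta)\to0$,
\[
k_1=-K\big(e^{-i\omega}+o(1)\big),\qquad k_2=-K\big(e^{i\omega}+o(1)\big).
\]
We have $G_j'(1)=(1+i\varepsilon_jp)k_j$. So the first condition in \eqref{match} holds for
\[
p=\frac{\re k_1-\re k_2}{\varepsilon_1\im k_1-\varepsilon_2\im k_2}.
\]
The denominator is $2\varepsilon K(\sin\omega+o(1))$ and the numerator is $o(K)$. Hence $\varepsilon p\to0$. The second condition in \eqref{match} then becomes
\[
\delta=\frac{2\varepsilon^2}\lambda\Big(\frac{\im G_1'(1)}{\varepsilon_1}-\frac{\im G_2'(1)}{\varepsilon_2}\Big)=2^{1+\lambda}\kappa\,\varepsilon^\lambda\big(\sin\omega+o(1)\big).
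\]
The right-hand side is continuous in $\delta\in[0,\varepsilon^{\lambda/2}]$. By the intermediate value theorem, for every small $\varepsilon$ there is a solution $\delta\in(0,\varepsilon^{\lambda/2})$. We use it from now on.

\smallskip\noindent\textbf{Recovery of $v$.}
Since $1+\lambda$ is not an integer, $\Delta_{S^3}+(1+\lambda)(3+\lambda)$ is invertible. So there is a unique $(1+\lambda)$-homogeneous solution $v$ of $\Delta v=[h]$ in $\R^4\setminus\{0\}$. By uniqueness it has the form $V(s,t)\hat x$. It is of class $C^2$ because $[h]$ is locally Lipschitz. It is piecewise smooth because its profile solves a regular ordinary differential equation near $z=1$.

By the first equation in \eqref{sys}, $\Box v-[g]$ is harmonic in $\R^4\setminus\{0\}$. It is homogeneous of non-integer degree, so it vanishes. By the second equation, $\Lop v$ is supported at the origin. It is homogeneous of degree $\lambda-3>-4$, so it vanishes too.

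\smallskip\noindent\textbf{The inequalities near the cone.}
As $\varepsilon\to0$, the constant factors in $G_1$ and $G_2$ tend to $1$. The numbers $1-\mu_1z$ for $z\le1$, and $1-1/(\mu_2z)$ for $z\ge1$, lie in the right half-plane. Their $(\lambda-1)$-th powers therefore have argument at most $\omega<\pi/2$ in absolute value. It follows from \eqref{asym} that
\[
g'(z)\le-c^{-1}\big(|z-1|+\varepsilon\big)^{\lambda-1}+c
\]
on a fixed neighborhood of $1$. Hence there is $z_0>0$, independent of small $\varepsilon$, such that $g'\le-2$ and $g>0$ for $|z-1|\le z_0$. This gives \eqref{g1} and \eqref{g2} in that range.

\smallskip\noindent\textbf{The inequalities away from the cone.}
As $\varepsilon\to0$, we have $g\to\varphi$ uniformly on $[0,1]$ and $z^{1-\lambda/2}(g-\psi)\to0$ uniformly on $[1,\infty)$. The series defining $\psi$ has positive coefficients, so $0<\psi\le z^{\lambda/2-1}\le z^{-3/4}$. All non-constant terms in the series of $\varphi$ are negative, so $\varphi>1$ on $[0,1)$. This completes the proof of \eqref{g1}.

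Now let $\lambda=\frac12$. Write $F(-\frac14,\frac34;1;z)=1-\sum_{n\ge1}a_nz^n$ and $\sqrt{1-z}=1-\sum_{n\ge1}b_nz^n$. Then $a_n,b_n>0$, $\sum b_n=1$, and
\[
\frac{a_{n+1}}{a_n}=\frac{(n-\frac14)(n+\frac34)}{(n+1)^2}>\frac{n-\frac12}{n+1}=\frac{b_{n+1}}{b_n}.
\]
Both $a_n/b_n$ and $1-z^n$ are non-decreasing in $n$. Chebyshev's sum inequality with weights $b_n$ gives
\[
\sum a_n(1-z^n)\ge\Big(\sum a_n\Big)\sqrt{1-z}.
\]
By Gauss's formula, $1-\sum a_n=4\sqrt\pi/\Gamma(\frac14)^2=0.539\ldots<\frac59$. Hence $\varphi\ge1+\frac45\sqrt{1-z}$, and so $\varphi^2\ge1+\frac{56}{25}(1-z)$. Since $\frac{56}{25}>\frac{32}{15}$, inequality \eqref{g2} holds on $[0,1-z_0]$ for small $\varepsilon$.
\end{proof}

\section{The singular cone: proof of Theorem \ref{thm:cone}}\label{sec:cone}

Take $\varepsilon,\delta,v,g$ from Proposition \ref{prop:state} with $\lambda=\frac12$. Let $T(x,y,x')=(x,y/4,x')$, and read \eqref{forms} as forms on $N\times N$ arrays. Define
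\[
\sigma_iP\cdot P:=Q_i(TPT),\qquad w(x,y,x'):=\Big(\frac{15}{\sqrt{17}\,\delta}\Big)^{1/2}v(x,4y).
\]
Then $\sigma_2\le\sigma_1\le(1+\gamma)\sigma_2$. The map $w\circ T$ is a multiple of $v$, and $A=T(\C\times\R^{N-4})$. So $w$ solves the state equation for $A$ in $\R^N$, with $f=0$.

Put $\rho=4t/s$, so that $A=\{\rho<1\}$. We have
\[
\sqrt{17}\,s\,H=15\,g(\rho^2)^2 .
\]
The outer unit normal of $A$ is $(-\hat x,4\hat y,0)/\sqrt{17}$. We extend it by setting
\[
\sqrt{17}\,X:=\begin{cases}\big(-\hat x,\ 2\rho(3-\rho^2)\,\hat y,\ 0\big)&\text{if }\rho\le1,\\[2pt]
\big(-(2\rho^{-1}-\rho^{-2})\,\hat x,\ 4\hat y,\ 0\big)&\text{if }\rho\ge1 .\end{cases}
\]
This field is locally Lipschitz outside $\{x=y=0\}$, and $|X|\le1$. Its divergence is given by
\[
\sqrt{17}\,s\,\dv X=\begin{cases}15+32(1-\rho^2)&\text{if }\rho<1,\\[2pt]12\rho^{-1}+3\rho^{-2}&\text{if }\rho>1 .\end{cases}
\]
For $\rho<1$, inequality \eqref{g2} says exactly that $\dv X<H$. For $\rho>1$, inequality \eqref{g1} gives
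\[
12\rho^{-1}+3\rho^{-2}>15\rho^{-2}>15\,g(\rho^2)^2,
\]
that is, $\dv X>H$. The theorem follows from Lemma \ref{lem:cal}.\qed

\section{Failure of the upper bound: proof of Theorem \ref{thm:upper}}\label{sec:upper}

Take $\varepsilon,\delta,v,g$ from Proposition \ref{prop:state}. Write $s=r\cos\theta$ and $t=r\sin\theta$, and put $\tau=\cos2\theta$, so that $A_0=\C=\{\tau>0\}$. The reflection $S(x,y)=(y,x)$ exchanges the two sides of $\partial\C$.

\smallskip\noindent\textbf{Doubling the state.}
Split $\R^8=\R^4\times\R^4$, and let $\sigma_1$ and $\sigma_2$ be the tensors of the forms
\[
Q_1(P)+Q_2(P')\qquad\text{and}\qquad Q_2(P)+Q_1(P'),
\]
respectively. They satisfy the required contrast bound. We shall take $w=(u,u\circ S)$, with $u$ compactly supported in $B_1$. This map solves the state equation for $A=\C$ with load $f=(\Lop u,(\Lop u)\circ S)$. Its function $H$ is
\[
H[u]:=\delta\big(|\Box u|^2-|\Box u|^2\circ S\big).
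\]
We use this notation for maps with any number of components. Note that $H[u]$ is odd under $S$.

\smallskip\noindent\textbf{The calibrating field.}
Let $\alpha(r)$ be $0$ for $r\le\frac78$, equal to $8r-7$ for $\frac78\le r\le1$, and $1$ for $r\ge1$. Let $e_r,e_\theta$ be the unit vectors in the directions of increasing $r$ and $\theta$. The field
\[
X=\sin2\theta\;e_\theta-\alpha(r)\cos2\theta\;e_r
\]
is locally Lipschitz outside the origin, satisfies $|X|\le1$, and is the outer normal on $\partial\C$. Moreover
\[
\dv X=b(r)\,\tau,\qquad b=\frac4r-\alpha'-\frac{3\alpha}r .
\]
Here $b\le4/r$ everywhere, and $b\le-3$ for $\frac78<r<1$. By Lemma \ref{lem:cal}, it suffices to find $u$ such that $\Lop u$ is bounded, $u$ is a non-zero multiple of $(v,0)$ near the origin, and
\begin{equation}\label{goal}
H[u]>b\,\tau\qquad\text{in }\C\cap B_1 .
\end{equation}

To estimate errors we use the following observation. If $q$ is a Lipschitz function of $(s,t)$ on an annulus in $B_1$ centered at the origin, then on that annulus
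\begin{equation}\label{lip}
|q-q\circ S|\le c\operatorname{Lip}(q)\,|\tau| .
\end{equation}

\smallskip\noindent\textbf{The singular part.}
In $\C\cap B_1$ we have $z<1$, and \eqref{g1} gives
\[
H[v]=\delta s^{2\lambda-2}\big(g(z)^2-z^{\lambda-1}g(1/z)^2\big)\ge\delta s^{2\lambda-2}(1-z^\lambda)\ge\lambda\delta\,\frac\tau r .
\]
Let $u_1=(5/\lambda\delta)^{1/2}\zeta(r)\,v$, where $\zeta$ is a smooth cut-off function equal to $1$ for $r\le\frac14$ and to $0$ for $r\ge\frac12$. Then, in $\C$,
\[
H[u_1]\ge5\tau/r\ \text{ for }r\le\tfrac14,\qquad H[u_1]\ge-c\,\tau\ \text{ for }\tfrac14\le r\le\tfrac12,\qquad H[u_1]=0\ \text{ for }r\ge\tfrac12 .
\]
The middle estimate follows from \eqref{lip}.

\smallskip\noindent\textbf{Compensating for the cut-off.}
Let $m=m_1(r)m_2(\tau)$. Here $m_1\in C_c^\infty((\frac18,1))$ equals a large constant on $[\frac14,\frac78]$. The function $m_2$ is smooth and non-decreasing, vanishes on $[-1,-\frac12]$, and has $m_2'(0)>0$. Then $m^2-m^2\circ S$ is non-negative in $\C$, and for $\frac14\le r\le\frac78$ it exceeds any prescribed multiple of $\tau$.

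With $m$ fixed, define the smooth $\R^2$-valued map $u_2=\Lambda^{-2}m\,e^{i\Lambda s}$. We have
\[
\Box u_2=\big(-m+i\Lambda^{-1}(2\partial_sm+m/s)+\Lambda^{-2}\Box m\big)e^{i\Lambda s}.
\]
So $|\Box u_2|^2$ depends only on $(s,t)$ and converges to $m^2$ in $C^1$ as $\Lambda\to\infty$. By \eqref{lip}, for large $\Lambda$ the map $\tilde u=(u_1,u_2)$ satisfies
\begin{equation}\label{margin}
H[\tilde u]=H[u_1]+H[u_2]\ge(b+1)\,\tau\qquad\text{in }\C\cap B_1 .
\end{equation}

\smallskip\noindent\textbf{Removing the surface load.}
Near $\partial\C\setminus\{0\}$ we use as coordinates $\ell=(s+t)/\sqrt2$, $n=(t-s)/\sqrt2$ and the polar angles of $x$ and $y$. Since $\partial_s^2-\partial_t^2=-2\partial_\ell\partial_n$, the operator $\Box$ contains no term in $\partial_n^2$. The map $\tilde u$ is piecewise smooth and of class $C^2$ outside the origin, and $\Lop\tilde u=0$ in $B_{1/8}$. Consequently
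\[
\Lop\tilde u=\tilde f+J\,\Hm^3\llcorner\partial\C ,
\]
where $\tilde f$ is bounded and $J$ is smooth with compact support in $\partial\C\cap B_1\setminus\{0\}$.

Extend $J$ independently of $n$, and for small $\eta>0$ set
\[
u:=\tilde u-\frac{J}{6\varepsilon^2}\,\max\{n,0\}^3\,\zeta(|n|/\eta).
\]
Because $\Box$ is of first order in $n$, the map $\Box(u-\tilde u)$ is of class $C^1$, is $O(n^2)$, and has $C^1$ norm $O(\eta)$. In particular, the correction creates a surface term only through $\varepsilon^2\Delta^2$, and this term cancels $J$. Thus $\Lop u$ is bounded.

The maps $\tilde u$, $J$ and $u$ are equivariant under rotations of $x$ and of $y$, where the rotation of $x$ also acts on the first two components. So $|\Box u|^2$ depends only on $(s,t)$. It differs from $|\Box\tilde u|^2$ by a function with Lipschitz constant $O(\eta)$. For small $\eta$, \eqref{lip} and \eqref{margin} now give \eqref{goal}.

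Near the origin $f=0$, and $\nabla^2w$ is non-zero and homogeneous of degree $\lambda-1$. Hence $\int_{B_r}|\nabla^2w|^2=c\,r^{2+2\lambda}$ for small $r$.\qed

\section{Glossary of constants}

\begin{center}
\begin{tabular}{|c|c|l|}\hline
Constant & Dependence & Description\\ \hline
$\vartheta,\ \beta_0,\ D_0$ & $\A,\ \sigma_1,\ \sigma_2,\ \|f\|_\infty$ & ratio and thresholds in Lemma \ref{lem:decay}\\
$\gamma$ & prescribed & bound for the contrast\\
$\lambda$ & prescribed & $\nabla^2v$ has degree $\lambda-1$\\
$\varepsilon$ & $\lambda,\ \gamma$ & width of the layer along the cone\\
$\delta$ & $\lambda,\ \varepsilon$ & contrast, of order $\varepsilon^\lambda$\\ \hline
\end{tabular}
\end{center}

\end{document}
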